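# Mini-Block Fisher Preconditioning without Knowing the Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The mini-block Fisher (MBF) method preconditions the gradient of a deep neural network (DNN) with small diagonal blocks of the Fisher matrix. The blocks are chosen by hand for each type of layer. We prove that they need not be known. Suppose that an unknown system of blocks of size $s$, possibly overlapping, gives condition number $\chi$ for a model with $p$ parameters. From $\mathrm{poly}(s,\chi,1/\delta,\log p)$ sampled gradients, our method computes in polynomial time a preconditioner with condition number at most $(1+\delta)\chi^3$. The number of gradients does not depend on the conditioning of the Fisher matrix, and the exponent of the running time does not depend on $s$. A loss of this form is unavoidable: with $o(p)$ gradients, no estimator can guarantee substantially less than $\chi^2$, even for blocks of size two. For disjoint blocks, the preconditioner can be made sparse, with memory linear in $p$. Finally, we give a convolutional example on which the method is exponentially better than every block-diagonal preconditioner.

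## 1 Introduction

Practical preconditioners for DNNs impose a structure on the curvature matrix. Adam (Kingma and Ba, 2015) uses a diagonal, while KFAC (Martens and Grosse, 2015) and Shampoo (Gupta et al., 2018) use Kronecker products. The MBF method of Bahamou, Goldfarb and Ren (2023) keeps one small block for each convolutional kernel or neuron. They support this choice with heat maps of the inverse Fisher matrices of small networks, and leave other architectures to future work. This raises a general question. *If good mini-blocks exist, can we obtain their benefit from a few gradients, without being told what they are?*

Earlier guarantees for preconditioning take the structure as an input. Demmel (2023) compares block-Jacobi preconditioning with the best preconditioner on the same partition. Jambulapati et al. (2023) optimize over a given dictionary of matrices, which here would have to cover about $p^s$ possible blocks. Vecharynski et al. (2014) choose partitions heuristically from the full matrix.

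The question can also be read as one of covariance estimation. Masked estimators assume that the mask is known (Levina and Vershynin, 2012; Chen et al., 2012). Thresholding finds unknown structure (Bickel and Levina, 2008), but its error bounds are additive. They give a relative error bound only when the number of samples grows with the condition number, and it is for ill-conditioned matrices that a preconditioner is needed.

For an exactly sparse inverse, Misra et al. (2020) remove the dependence on conditioning by a search that takes time $p^{O(s)}$. Polynomial-time methods are known for attractive and walk-summable models (Kelner et al., 2020), and for regression designs that a diagonal rescaling repairs (Kelner et al., 2024). These are the closest results that we know. They do not cover a dense matrix with arbitrary near-dependencies hidden in every block.

**Our Contributions:** We propose a *self-tapered Fisher* (STF) method. It learns an entrywise weighting of the sample Fisher matrix by semidefinite programming, without identifying the blocks.

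- STF is within a polynomial of the best mini-block preconditioner, using a number of gradients that is polylogarithmic in $p$ (Theorem 1). The blocks may overlap, and the Fisher matrix may have arbitrarily large outlying eigenvalues. To our knowledge, no earlier polynomial-time method has such a guarantee without a condition number assumption.
- Not knowing the blocks raises the condition number to a power between 2 and 3 (Theorems 1 and 2).
- For disjoint blocks and bounded $\chi$, the memory per parameter and the condition number can both be made polynomial in $s$ (Theorem 3).

## 2 Notation and Definitions

***Notation.*** $X\circ Y$ is the entrywise (Schur) product, and products of vectors are entrywise. $X[S,T]$ is a submatrix. $\|\cdot\|_2$ is the Euclidean or operator norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. A *correlation matrix* is a positive semidefinite (PSD) matrix with unit diagonal. For positive definite $X,Y$,
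$$\operatorname{cond}(X,Y):=\lambda_{\max}(Y^{-1}X)/\lambda_{\min}(Y^{-1}X).$$
This quantity is symmetric, and $\operatorname{cond}(X,Y)\le\operatorname{cond}(X,U)\operatorname{cond}(U,Y)$.

**The Fisher matrix** is $F=\frac1nJ^\top J\in\mathbb R^{p\times p}$. The rows of $J$ are the per-example loss gradients for the empirical Fisher matrix, or the output gradients for the true Fisher matrix under squared loss. We write $F_\mu=F+\mu I$ and fix a damping value $\lambda>0$. Our results hold for any PSD matrix $F$.

**A sampled gradient** is a vector $g\sim N(0,F)$. One backward pass over the data produces one, namely $g=n^{-1/2}J^\top\gamma$ with $\gamma\sim N(0,I_n)$. The sample Fisher matrix of $m$ independent gradients is $\hat F=\frac1m\sum_ig_ig_i^\top$.

**A mini-block system of size $s$** is a finite family of vectors $\varphi_t\in\mathbb R^p$ whose supports $S_t$ satisfy $|S_t|\le s$, and for which $\sum_t\varphi_t^2=\mathbf 1$. With $D_t=\operatorname{Diag}(\varphi_t)$, its *taper* and its *mini-block Fisher matrix* are
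$$Z_\star=\sum_t\varphi_t\varphi_t^\top,\qquad B_\lambda=Z_\star\circ F_\lambda=\sum_tD_tF_\lambda D_t.$$
If the $\varphi_t$ are the indicators of a partition, then $B_\lambda$ is the matrix used by MBF. General $\varphi_t$ allow overlapping blocks with smooth weights.

## 3 Self-Tapered Fisher (STF) Method

STF starts with a large damping value, for which a diagonal preconditioner is adequate, and halves it repeatedly. This continuation device is also used by Li et al. (2013) and Jambulapati et al. (2023). Each round uses the current taper to find the next one.

**Algorithm 1: STF**

*Input:* $\lambda$, $s$, $\kappa\ge1$, optionally $\bar\kappa\ge1$, $\delta\in(0,1]$, and independent sample Fisher matrices $\hat F,\hat F'$.

1. Set $\tau=\delta/20$, $h=32\kappa^2$, $\rho=64s\kappa^3$ and $Z=I$. Let $\mu_0$ be the first of $\lambda,2\lambda,4\lambda,\dots$ that is at least $\operatorname{tr}\hat F$.
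2. For $\mu=\mu_0,\mu_0/2,\dots,\lambda$:
   - Set $V=Z\circ Z$ and $G=V\circ\hat F_\mu$, and define
   $$N(X)=\big\|(G\otimes G)^{-1/2}\operatorname{Diag}(\operatorname{vec}X)\,(V\otimes V)^{1/2}\big\|_2.$$
   - Find a correlation matrix $Z'$ and a symmetric matrix $X$ such that
   $$Z'\circ\hat F_\mu\preceq(1+\tau)\kappa\,(\hat F_\mu+X),\tag{1}$$
   $$\hat F_\mu+X\preceq(1+\tau)\bar\kappa\;Z'\circ\hat F_\mu,\tag{2}$$
   $$N(X)\le\tau/(sh),\tag{3}$$
   $$Z'\preceq2s\rho\,(G\circ G^{-1})^{-1}.\tag{4}$$
   Omit (2) if $\bar\kappa$ is not given.
   - Set $Z=Z'$.
3. Return $G$ and $H=Z\circ\hat F'_\lambda$.

**Motivation for STF:** We would like to require that $Z'\circ F_\mu$ be comparable to $F_\mu$. With $m\ll p$ we cannot replace $F$ by $\hat F$, which is accurate only on sparse vectors. Constraints (1) and (2) therefore allow a correction $X$, which must be small on every hidden block.

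Testing this directly would take a search over supports. The main step of the analysis shows that the computable norm $N$ performs the test up to polynomial factors, however ill-conditioned the blocks are.

Constraint (4) makes the taper suppress sampling noise. It involves $G\circ G^{-1}$, the relative gain array of Bristol (1966). The bias allowed by (1) does not depend on the quality of the previous round, so errors do not accumulate.

## 4 Conditioning and Linear Convergence

The following assumptions concern one mini-block system of size $s$, which the algorithm does not see.

**Assumption 1.** $B_\lambda\preceq\kappa F_\lambda$.

**Assumption 2.** $F_\lambda\preceq\bar\kappa B_\lambda$.

We write $\chi=\kappa\bar\kappa$. For the best constants, $\chi=\operatorname{cond}(F_\lambda,B_\lambda)$. Neither assumption restricts the conditioning inside a block. Assumption 1 alone also permits arbitrarily large eigenvalues of $B_\lambda^{-1}F_\lambda$.

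**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $\beta\in(0,\frac12)$, and form $\hat F$ from*
$$m\ge C\delta^{-2}s^{14}\kappa^{20}\log(p/\beta)$$
*sampled gradients. If $\bar\kappa$ is given, let Assumption 2 hold and form $\hat F'$ from*
$$m'\ge C\delta^{-2}s^8\kappa^{12}\chi^2\log^3(p/\beta)$$
*sampled gradients. With probability at least $1-\beta$, Algorithm 1 runs in time polynomial in $p$ and the bit length of its input, and:*

*(a) $\ (2s\kappa)^{-1}B_\lambda\preceq G\preceq2^{17}s^5\kappa^7B_\lambda$.*

*(b) If $\bar\kappa$ is given, then $\operatorname{cond}(B_\lambda,H)\le(1+\delta)\chi^2$, and hence*
$$\operatorname{cond}(F_\lambda,H)\le(1+\delta)\chi^3.$$

To express this as a convergence rate, let $q(\theta)=\frac12\theta^\top F_\lambda\theta-b^\top\theta$. This is the model that defines the damped natural gradient step. It is also the regularized squared loss of a linearized network. Under (b), the iteration $\theta_{k+1}=\theta_k-\eta H^{-1}\nabla q(\theta_k)$ with $\eta=1/\lambda_{\max}(H^{-1}F_\lambda)$ satisfies
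$$q(\theta_k)-\min q\le\Big(1-\frac1{2\chi^3}\Big)^k\big(q(\theta_0)-\min q\big).$$

If a partition is given, $O(s+\log p)$ gradients yield condition number $O(\chi)$. No amount of computation can match this when the partition is unknown.

**Theorem 2.** *Fix $\chi_0>1$ and $c\in(0,1)$, and let $p\to\infty$ through multiples of $4$. For each $p$ there are a damping value $\lambda$ and a family of matrices $F$ such that:*

- *Every member satisfies Assumptions 1 and 2 for some partition into pairs, with common constants and $\chi=\chi_0+o(1)$.*
- *For every positive definite estimator $H$ based on $o(p)$ sampled gradients, some member has $\operatorname{cond}(F_\lambda,H)>(1-c)\chi_0^2$ with probability at least $\frac12-o(1)$.*

The proofs are in Appendices A and B.

## 5 Implementation Details of STF and Comparison on Complexity

**Solving each round:** Constraints (1)–(4) form a semidefinite feasibility problem with $O(p^2)$ variables and matrices of order $O(p^2)$. There are $1+\log_2(\mu_0/\lambda)$ rounds, and they all reuse $\hat F$.

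**Sparse storage:** The matrix $H$ may be dense. For disjoint blocks, its inverse can be replaced by a sparse matrix without further gradients.

**Theorem 3.** *Suppose that the hidden system is a partition, $s\ge2$, and $H$ satisfies the conclusion of Theorem 1(b). For every integer $k\ge1$, one can compute in time polynomial in $k$ and the input length a matrix $P\succ0$ with*
$$\operatorname{cond}(F_\lambda,P^{-1})\le(2\chi)^{O(k)}$$
*and at most $s\,(2\chi)^{O(1+(\log s)^2/k)}$ nonzero entries per row.*

The proof is in Appendix C. For $k=\lceil\log_2s\rceil$, both bounds are $s^{O(\log2\chi)}$. Thus, for bounded $\chi$, storing and applying the preconditioner costs $p\cdot\mathrm{poly}(s)$, as it does for MBF.

**Table 1:** Requirements and guarantees at constant accuracy and confidence.

| Method | Blocks given | Sampled gradients | Condition number |
|---|---|---|---|
| Full sample Fisher matrix | no | $O(p)$ | $O(1)$ |
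| MBF | yes | $O(s+\log p)$ | $O(\chi)$ |
| STF | no | $\mathrm{poly}(s,\chi)\log^3p$ | at most $2\chi^3$ |
| Any estimator, worst case | no | $o(p)$ | at least $(1-o(1))\chi^2$ |

## 6 Examples

**Networks with dropout:** Let $f=\sum_j\xi_jf_j(\theta_j,x)$, where each unit $f_j$ has at most $s$ parameters. Let the $\xi_j$ be independent, equal to $0$ with probability $q$ and to $1/(1-q)$ otherwise. Under squared loss, let $F^0$ be the Fisher matrix without dropout, and let $Z_\star$ be the unit-wise taper. Then
$$F=F^0+\tfrac q{1-q}Z_\star\circ F^0\succeq q\,Z_\star\circ F.$$
So Assumption 1 holds with $\kappa=1/q$, for all weights and all data.

**A long convolution on smooth inputs:** The Fisher matrix of a circular convolution with a filter of length $p$ is circulant for stationary inputs. Its eigenvalues are given by the input power spectrum. Consider the spectrum $e^{T\cos\omega}-e^{-T}$, which describes a blurred signal.

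**Proposition 4.** *Let $T\ge2$ be an integer, $p>T^2$ and $\lambda=e^{-T}$. Let $F_\lambda=\exp(TA/2)$, where $A$ is the adjacency matrix of the $p$-cycle.*

*(a) Every block-diagonal $D\succ0$ with at least two blocks, on any partition, has $\operatorname{cond}(F_\lambda,D)\ge e^T$.*

*(b) Assumptions 1 and 2 hold with $s=T^2+1$ and $\kappa=\bar\kappa=27$.*

The proof is in Appendix D. Here STF attains a constant condition number from $\mathrm{poly}(T,\log p)$ gradients. This remains true if the coordinates are permuted in an unknown way, and if $F_\lambda$ is replaced by any matrix within a constant factor of it in the PSD order.

## 7 Conclusion and Future Research

We showed that mini-block structure can be exploited in polynomial time from few gradients, without knowing the blocks or bounding their conditioning. It remains to find the optimal exponent in $[2,3]$, and to decide whether the memory per parameter can be polynomial in $s$ and $\chi$ jointly. A practical version of STF would also need a much cheaper solver for each round.

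# Supplementary Materials

## A Proof of Theorem 1 and Associated Lemmas

Fix $\mu\ge\lambda$ and write
$$\Sigma=F_\mu,\qquad\hat\Sigma=\hat F_\mu,\qquad B=Z_\star\circ\Sigma,\qquad\Sigma_t=\Sigma[S_t,S_t].$$
Since $Z_\star$ has unit diagonal and $\kappa,\bar\kappa\ge1$, each assumption persists when $\lambda$ is replaced by $\mu$.

Write $X\preceq_{\rm loc}Y$ if $X[S_t,S_t]\preceq Y[S_t,S_t]$ for all $t$. Define the *local norm*
$$|X|=\max_{t,u}\big\|\Sigma_t^{-1/2}X[S_t,S_u]\Sigma_u^{-1/2}\big\|_{\rm F}.$$
We use four facts.

- **(F1)** Schur multiplication by a PSD matrix preserves $\preceq$ and $\preceq_{\rm loc}$.
- **(F2)** If $X\preceq_{\rm loc}Y$, then $Z_\star\circ X\preceq Z_\star\circ Y$, because $Z_\star\circ X=\sum_tD_tXD_t$.
- **(F3)** $\pm X\preceq_{\rm loc}|X|\,\Sigma$ for symmetric $X$.
- **(F4)** If $Z$ is a correlation matrix and $X\succeq0$, then $X\preceq_{\rm loc}s\,Z\circ Z\circ X$.

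Fact (F4) follows from an inequality of Vybíral (2020), whose proof is short. Write $Z[S_t,S_t]$ as the Gram matrix of unit vectors $z_i\in\mathbb R^s$. For $x$ supported on $S_t$,
$$x^\top(Z\circ Z)x=\Big\|\sum_ix_iz_iz_i^\top\Big\|_{\rm F}^2\ge\frac1s\Big(\sum_ix_i\Big)^2.$$
Thus $\mathbf 1\mathbf 1^\top\preceq_{\rm loc}sZ\circ Z$, and (F1) applies.

Let $\Sigma_t^+$ be $\Sigma_t^{-1}$ padded with zeros, and put
$$\Xi=\sum_t\Sigma_t^+\circ(D_t\Sigma D_t).$$
Call a correlation matrix $Z$ **$(K,L)$-good** if
$$Z\circ\Sigma\preceq_{\rm loc}K\Sigma\qquad\text{and}\qquad\lambda_{\max}(Z\Xi)\le L.$$

The first lemma turns local bounds into global ones. It holds for any positive definite $\Sigma$ and any mini-block system of size $s$.

**Lemma 1.** *Let $Z$ be $(K,L)$-good and $V=Z\circ Z$. For every vector $g$ and symmetric matrix $X$,*

*(i) $Z\circ gg^\top\preceq L\,|gg^\top|\,B$;*

*(ii) $\pm V\circ X\preceq sKL\,|X|\,B$.*

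*Proof.* Write $Z=\Phi\Phi^\top$, where $\Phi$ has columns $\zeta_\alpha$. Fix a vector $x$, and define
$$M_t(\zeta)=\Sigma_t^{1/2}\operatorname{Diag}(\zeta|_{S_t})\Sigma_t^{-1/2},\qquad y_t=\Sigma_t^{1/2}(\varphi_tx)|_{S_t}.$$
The map $M_t$ is linear and multiplicative. Moreover,
$$\sum_t\|y_t\|_2^2=x^\top Bx,\qquad\sum_t\|M_t(\zeta\varphi_t)\|_{\rm F}^2=\zeta^\top\Xi\zeta,\qquad\Phi^\top\Xi\Phi\preceq LI.$$

(i) The quantity $x^\top(Z\circ gg^\top)x$ is the maximum of $\langle g,\zeta x\rangle^2$ over $\zeta=\Phi w$ with $\|w\|_2=1$. Since $\sum_t\varphi_t^2=\mathbf 1$,
$$\langle g,\zeta x\rangle=\sum_t\big\langle\Sigma_t^{-1/2}g|_{S_t},\,M_t(\zeta\varphi_t)y_t\big\rangle.$$
By Cauchy–Schwarz, its square is at most $|gg^\top|\,L\,x^\top Bx$.

(ii) We have $x^\top(V\circ X)x=\sum_{t,u}E_{tu}$, where
$$E_{tu}=\sum_{\alpha,\alpha'}(\zeta_\alpha\zeta_{\alpha'}\varphi_t^2x)^\top X\,(\zeta_\alpha\zeta_{\alpha'}\varphi_u^2x).$$
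Identify matrices with tensors. Then $E_{tu}$ is the inner product of $\Sigma_t^{-1/2}X[S_t,S_u]\Sigma_u^{-1/2}$ with
$$\Big(\sum_\alpha M_t(\zeta_\alpha)\otimes M_u(\zeta_\alpha\varphi_u)\Big)\Big(\sum_{\alpha'}M_t(\zeta_{\alpha'}\varphi_t)\otimes M_u(\zeta_{\alpha'})\Big)(y_t\otimes y_u).$$
Let $c_{tu}$ be the Frobenius norm of the first factor. The second factor has Frobenius norm $c_{ut}$.

Let $A_t$ and $A'_u$ be the Gram matrices of the families $(M_t(\zeta_\alpha))_\alpha$ and $(M_u(\zeta_\alpha\varphi_u))_\alpha$. Then $c_{tu}^2=\operatorname{tr}(A_tA'_u)$, and
$$\operatorname{tr}A_t=\operatorname{tr}\big(\Sigma_t^{-1}(Z\circ\Sigma)[S_t,S_t]\big)\le sK,\qquad\sum_uA'_u=\Phi^\top\Xi\Phi\preceq LI.$$
Hence $\sum_uc_{tu}^2\le sKL$. By the arithmetic–geometric mean inequality,
$$\pm\sum_{t,u}E_{tu}\le|X|\sum_{t,u}c_{tu}\|y_t\|_2\,c_{ut}\|y_u\|_2\le|X|\sum_{t,u}c_{tu}^2\|y_t\|_2^2\le sKL\,|X|\,x^\top Bx.\qquad\square$$

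From now on, fix
$$K=4\kappa,\quad a=2s\kappa,\quad L=4s\rho^2,\quad\Gamma=sKL=2^{16}s^4\kappa^7,\quad\varepsilon=\frac\tau{2s\rho\Gamma}.$$
Note that $h=2K^2$ and $\rho=ah$. In Lemmas 2–4 we assume that $|\hat F-F|\le\varepsilon$ and that $Z$ is $(K,L)$-good. We take $V$, $G$ and $N$ as in Algorithm 1.

**Lemma 2.** *$B\preceq aG$, $\ G\preceq_{\rm loc}h\Sigma$, and $G\preceq2\sqrt s\,\Gamma B$.*

*Proof.* By Assumption 1, (F1), (F4) and (F2),
$$V\circ\Sigma\succeq\kappa^{-1}V\circ B=\kappa^{-1}Z_\star\circ(V\circ\Sigma)\succeq(s\kappa)^{-1}B.$$
Lemma 1(ii) gives $\pm(G-V\circ\Sigma)\preceq\Gamma\varepsilon B\preceq\frac12V\circ\Sigma$. This proves the first claim. The second follows from $V\circ\Sigma\preceq_{\rm loc}K^2\Sigma$.

Since $\Sigma$ is PSD, each $\Sigma_t^{-1/2}\Sigma[S_t,S_u]\Sigma_u^{-1/2}$ has operator norm at most one. So $|\Sigma|\le\sqrt s$, and Lemma 1(ii) gives the third claim. $\square$

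**Lemma 3.** *$(sh)^{-1}|X|\le N(X)\le a\Gamma|X|$ for every $X$.*

*Proof.* Put $\xi=\operatorname{vec}X$. Then $N(X)^2$ is the least $r$ such that
$$(V\otimes V)\circ\xi\xi^\top\preceq r\,G\otimes G.$$
Consider the matrix $\Sigma\otimes\Sigma$ and the system $(\varphi_t\otimes\varphi_u)_{t,u}$, which has size $s^2$. Its analogues of $B$ and $\Xi$ are $B\otimes B$ and $\Xi\otimes\Xi$. Hence $Z\otimes Z$ is $(K^2,L^2)$-good. In this system the local norm of $\xi\xi^\top$ is $|X|^2$.

Lemmas 1(ii) and 2 give
$$(V\otimes V)\circ\xi\xi^\top\preceq\Gamma^2|X|^2B\otimes B\preceq a^2\Gamma^2|X|^2G\otimes G,$$
which is the upper bound. For the lower bound, (F4) and Lemma 2 give
$$\xi\xi^\top\preceq_{\rm loc}s^2N(X)^2G\otimes G\preceq_{\rm loc}s^2h^2N(X)^2\,\Sigma\otimes\Sigma.$$
This says that $|X|\le shN(X)$. $\square$

**Lemma 4.** *Let $\Lambda=G\circ G^{-1}$. Then $\Xi\preceq\rho\Lambda$ and $\lambda_{\max}(Z_\star\Lambda)\le s\rho$.*

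*Proof.* The padded inverse of any principal submatrix of $G$ is at most $G^{-1}$. So Lemma 2 gives $\Sigma_t^+\preceq hG^{-1}$, and
$$\Xi\preceq h\,G^{-1}\circ B\preceq ah\,\Lambda.$$

Next put $R_t=G^{1/2}D_tG^{-1/2}$, which has rank at most $s$. By (F2) and Lemma 2, $Z_\star\circ G\preceq hB\preceq\rho G$. Equivalently, $\sum_tR_t^\top R_t\preceq\rho I$. Since $\langle R_t,R_u\rangle=\varphi_t^\top\Lambda\varphi_u$,
$$\lambda_{\max}(Z_\star\Lambda)=\max_{\|Y\|_{\rm F}=1}\sum_t\operatorname{tr}(R_tY^\top)^2\le s\max_{\|Y\|_{\rm F}=1}\sum_t\|R_tY^\top\|_{\rm F}^2\le s\rho.\qquad\square$$

**Proof of Theorem 1.**

*Sampling.* A Gaussian sample covariance in dimension $d$ has relative spectral error $O(\sqrt{(d+r)/m})$ with probability $1-2e^{-r}$, provided $m\ge d+r$ (Vershynin, 2018). Apply this to the at most $(p+1)^{2s}$ coordinate sets of size at most $2s$. With probability $1-\beta/2$, all these errors are at most $\varepsilon/\sqrt s$. Then $|\hat F-F|\le\varepsilon$ for every $\mu\ge\lambda$. We work on this event.

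We show by induction that $Z$ is $(K,L)$-good at the start of every round.

*First round.* For $\mu=\mu_0$, (F3) gives
$$\mu_0I\preceq\Sigma\preceq_{\rm loc}(1-\varepsilon)^{-1}\hat\Sigma\preceq3\mu_0I.$$
Hence $I\circ\Sigma\preceq3\Sigma$ and $\Xi\preceq3\sum_tD_t^2=3I$. So $I$ is $(3,3)$-good.

*The constraints are feasible.* Take $Z'=Z_\star$ and $X=F-\hat F$, so that $\hat\Sigma+X=\Sigma$. By (F2) and (F3),
$$(1-\varepsilon)B\preceq Z_\star\circ\hat\Sigma\preceq(1+\varepsilon)B.$$
Thus (1) and (2) hold even with $\tau/2$ in place of $\tau$. Lemma 3 gives $N(X)\le a\Gamma\varepsilon=\tau/(2sh)$. Lemma 4 gives $Z_\star\preceq s\rho\Lambda^{-1}$. So (3) and (4) hold with a factor of two to spare.

*Every feasible point is good.* By (3) and Lemma 3, $|X|\le\tau$. Therefore
$$(1-2\tau)\Sigma\preceq_{\rm loc}\hat\Sigma+X\preceq_{\rm loc}(1+2\tau)\Sigma.$$
Also $(1-\tau)Z'\circ\Sigma\preceq_{\rm loc}Z'\circ\hat\Sigma\preceq_{\rm loc}(1+\tau)Z'\circ\Sigma$. Since $\tau\le1/20$, constraints (1) and (2) give, respectively,
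$$Z'\circ\Sigma\preceq_{\rm loc}e^{5\tau}\kappa\,\Sigma,\qquad\Sigma\preceq_{\rm loc}e^{5\tau}\bar\kappa\,Z'\circ\Sigma.\tag{5}$$
By (4) and Lemma 4, $\lambda_{\max}(Z'\Xi)\le2s\rho^2$. Hence $Z'$ is $(K/2,L/2)$-good.

Because $F_{\mu/2}\preceq F_\mu\preceq2F_{\mu/2}$, halving $\mu$ at most doubles each of these two constants. This completes the induction. Part (a) is Lemma 2 in the last round.

*Part (b).* Now let $\mu=\lambda$, and let $Z$ be the final taper. Apply (F2) to (5), and use $B/\kappa\preceq\Sigma\preceq\bar\kappa B$. This gives
$$e^{-5\tau}\chi^{-1}B\preceq\kappa^{-1}Z\circ B\preceq Z\circ\Sigma\preceq\bar\kappa\,Z\circ B\preceq e^{5\tau}\chi B.\tag{6}$$

The gradients in $\hat F'$ are independent of $Z$. For one such gradient, Lemma 1(i) bounds the norm of $B^{-1/2}(Z\circ gg^\top)B^{-1/2}$ by $L|gg^\top|$. The variable $|gg^\top|$ is a maximum of at most $(p+1)^s$ variables, each dominated by a chi-squared variable with $s$ degrees of freedom. The matrix norm therefore has subexponential norm at most $R=O(Ls\log(ep))$.

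We use the subexponential matrix Bernstein inequality (Tropp, 2012, Theorem 6.2). For independent copies of such a matrix and $0<r\le R$, it implies that the average of $m'$ copies is within $r$ of its mean, except with probability $2p\exp(-\Omega(m'r^2/R^2))$.

Take $r=\tau/(2\chi)$. With probability $1-\beta/2$, (6) then gives
$$\pm(H-Z\circ\Sigma)\preceq rB\preceq\tau\,Z\circ\Sigma.$$
Consequently,
$$\operatorname{cond}(B,H)\le\frac{1+\tau}{1-\tau}e^{10\tau}\chi^2\le e^{13\tau}\chi^2\le(1+\delta)\chi^2.$$

*Running time.* The constraints are convex and have polynomial-time separation oracles. The feasible set is bounded, since $Z'$ is a correlation matrix and $|X|\le\tau$ bounds each entry of $X$ by $3\mu_0$. The eigenvalues of $\hat\Sigma$ and $G$ lie in $[\lambda,2\mu_0]$.

The slack found above therefore gives a feasible ball, within the space of unit-diagonal $Z'$, around $((1-\nu)Z_\star+\nu I,\,F-\hat F)$. Both $\nu$ and the radius can be taken inverse polynomial in $p$, $\mu_0/\lambda$, $\kappa$, $\bar\kappa$ and $1/\delta$. The ellipsoid method finds a feasible point in time polynomial in $p$, the input length and the logarithms of these quantities (Grötschel et al., 1988). The precision it needs is the same in every round. $\square$

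## B Proof of Theorem 2

*Construction.* Let $p=4k$, $\lambda=1/p$ and $r=(\chi_0-1)/(\chi_0+1)$. Put
$$R=\begin{pmatrix}1&r\\r&1\end{pmatrix},\qquad F^0=I_k\otimes R\otimes R.$$
Let $e_\pm$ be the unit eigenvectors of $R$ with eigenvalues $1\pm r$. Put $v=e_+\otimes e_-$ and $v'=e_-\otimes e_+$.

Choose $\sigma\in\{\pm1\}$ and $w,w'\in\{\pm k^{-1/2}\}^k$ uniformly and independently. Obtain $F$ from $F^0$ by multiplying the eigenvalue of $w\otimes v$ by $\chi_0^\sigma$, and that of $w'\otimes v'$ by $\chi_0^{-\sigma}$.

Let $D=I_k\otimes R\otimes I_2$ if $\sigma=1$, and $D=I_k\otimes I_2\otimes R$ otherwise. In either case $D$ is the block-diagonal part of $F^0$ for a partition into pairs. It commutes with $F$, and all eigenvalues of $D^{-1}F$ equal $1\pm r$. The entries of $F-F^0$ are $O(1/k)$, so $\|B_\lambda-D\|_2=O(1/k)$. Thus the assumptions hold with $\kappa=(1-r)^{-1}+o(1)$ and $\bar\kappa=1+r+o(1)$.

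*The samples do not reveal $\sigma$.* Given $\sigma$, the components of the samples in $\mathbb R^k\otimes v$, in $\mathbb R^k\otimes v'$ and in the remaining directions are independent. After scaling, each of the first two consists of $m=o(k)$ samples from a spiked model $N(0,I+\vartheta ww^\top)$, with a uniformly random spike and $\vartheta=\chi_0^{\pm1}-1$.

We show that this law is within $o(1)$ in total variation of the law for $\vartheta=0$, by the standard second-moment method (see Perry et al., 2018). Tildes denote independent copies.

If $-1<\vartheta<0$, the second moment of the likelihood ratio is
$$\mathbb E\big(1-\vartheta^2\langle w,\tilde w\rangle^2\big)^{-m/2}\le\mathbb E\,e^{O(m)\langle w,\tilde w\rangle^2}=1+o(1),$$
because $\sqrt k\langle w,\tilde w\rangle$ is sub-Gaussian.

If $\vartheta>0$, write the samples as $z_j+\sqrt\vartheta\,\gamma_jw$ with $z_j,\gamma_j$ standard Gaussian. Condition on $\|\gamma\|_2^2\le\sqrt{mk}$, an event of probability $1-o(1)$. The second moment is then
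$$\mathbb E\,e^{\vartheta\langle\gamma,\tilde\gamma\rangle\langle w,\tilde w\rangle}\le\mathbb E\,e^{\vartheta^2\langle\gamma,\tilde\gamma\rangle^2/(2k)}\le\frac{1+o(1)}{(1-\vartheta^2\sqrt{m/k})^{1/2}}=1+o(1).$$
Hence no test recovers $\sigma$ with probability above $\frac12+o(1)$.

*A good estimator would reveal $\sigma$.* Say that $H$ *succeeds* if $\operatorname{cond}(F_\lambda,H)\le(1-c)\chi_0^2$. Since $\operatorname{cond}(F_\lambda,I)\le\chi_0^2$, success implies $\operatorname{cond}(H,I)\le\chi_0^4$. By rescaling, and replacing worse outputs by $I$, we may assume $I\preceq H\preceq\chi_0^4I$.

Put
$$Q=(w\otimes v)^\top H(w\otimes v),\qquad Q'=(w'\otimes v')^\top H(w'\otimes v').$$
Let $\bar Q,\bar Q'$ be their averages over uniform $w,w'$ with $H$ held fixed. Let $\mathcal E$ be the event that $Q$ or $Q'$ differs from its average by more than $c/8$.

If $(w,w')$ were independent of $H$, the Hanson–Wright inequality (Vershynin, 2018) would give $\Pr(\mathcal E)\le e^{-\Omega(k)}$. Given $\sigma$, the mutual information between $(w,w')$ and $H$ is $O(m)$, since $N(0,F)$ has bounded Kullback–Leibler divergence from $N(0,F^0)$. The data-processing inequality therefore gives
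$$\Pr(\mathcal E)\le\frac{O(m)+\log2}{\Omega(k)}=o(1).$$

Suppose that $\sigma=1$ and $H$ succeeds. Comparing Rayleigh quotients at $w\otimes v$ and $w'\otimes v'$ yields
$$(1-o(1))\chi_0^2\,Q'/Q\le(1-c)\chi_0^2.$$
Since $Q\ge1$, we get $Q-Q'\ge c/2$ for large $p$. Outside $\mathcal E$, this implies $\bar Q>\bar Q'$. The case $\sigma=-1$ is symmetric.

So the sign of $\bar Q-\bar Q'$, which depends only on $H$, recovers $\sigma$ whenever $H$ succeeds and $\mathcal E$ fails. The success probability, averaged over the family, is therefore at most $\frac12+o(1)$. $\square$

## C Proof of Theorem 3

In this appendix, put $K=2\chi^2$ and $\|x\|=(x^\top Hx)^{1/2}$. Some multiple $D$ of $B_\lambda$ satisfies $D\preceq H\preceq KD$. Multiplication by the indicator of any union of hidden blocks therefore has operator norm at most $\sqrt K$ for $\|\cdot\|$.

Small entries cannot safely be deleted from an ill-conditioned matrix. We first find coordinates in which the conditioning of $H$ depends only on $s$ and $K$.

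*Step 1: clustering.* Start with singleton clusters. A *separator* for clusters $C\ne C'$ is a vector $\psi\in[0,1]^p$ that is constant on clusters, equal to $1$ on $C$ and equal to $0$ on $C'$. Its *cost* is the larger of the operator norms of multiplication by $\psi$ and by $\mathbf 1-\psi$.

Minimizing the cost is a convex problem. In polynomial time we can certify either that the minimum exceeds $\sqrt K$, or that it is at most $M=2\sqrt K$. In the first case, merge $C$ and $C'$. Repeat until no merge occurs.

By induction, every cluster stays inside a hidden block, since a block indicator separates clusters in different blocks at cost at most $\sqrt K$. At termination, every pair of clusters has a separator of cost at most $M$.

The next lemma uses a weighted form of the halving argument of Wigderson and Yehudayoff (2016).

**Lemma 5.** *Let $x$ be supported on one hidden block, and let $x_1,\dots,x_r$ be its restrictions to the clusters in that block. Then $\max_i\|x_i\|\le A\|x\|$, where $A=(2K)^{O(\log^2s)}$.*

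*Proof.* Put $a_i=\|x_i\|$ and normalize so that $\max_ia_i=1$. Let $d=\lceil2\log_2(2s)\rceil$. Call $(q,i)$ *admissible at level $\ell$* if $q$ is a product of $\ell$ separators of cost at most $M$, and its values on the $r$ clusters satisfy
$$\sum_jq_j\le s2^{-\ell},\qquad q_i^da_i\ge(2s)^{-\ell}.$$
An admissible pair exists at level $0$. The second inequality gives $q_i\ge2^{-\ell/2}$, so the first forces $\ell\le2\log_2s$. Choose a pair at the highest level.

Suppose that $q_j^da_j\ge(2s)^{-\ell-1}$ for some $j\ne i$. Take a separator $\psi$ with $\psi_i=1$ and $\psi_j=0$. One of $q\psi$ and $q(\mathbf 1-\psi)$ has at most half the sum of $q$. So $(q\psi,i)$ or $(q(\mathbf 1-\psi),j)$ is admissible at level $\ell+1$, a contradiction.

Consequently,
$$\sum_{j\ne i}q_j^{d+1}a_j\le\tfrac12(4s)^{-\ell},\qquad q_i^{d+1}a_i\ge(4s)^{-\ell}.$$
The triangle inequality gives
$$\tfrac12(4s)^{-\ell}\le\|q^{d+1}x\|\le M^{\ell(d+1)}\|x\|.\qquad\square$$

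For an arbitrary $x$, let $x_b$ and $x_C$ be its restrictions to hidden blocks and to clusters. Then
$$\|x\|^2\le K\sum_b\|x_b\|^2\le sK\sum_C\|x_C\|^2,\qquad\sum_C\|x_C\|^2\le sA^2\sum_b\|x_b\|^2\le sA^2K\|x\|^2.$$
After we whiten each cluster separately, $H$ therefore has condition number at most $\Omega=s^2K^2A^2$.

*Step 2: tapering the inverse.* Find a correlation matrix $Y$, constant on each pair of clusters, such that
$$Y\preceq2sI,\qquad(2K)^{-1}H^{-1}\preceq Y\circ H^{-1}\preceq2KH^{-1}.$$
The taper $Z_\star$ satisfies these constraints with a factor of two to spare, because $H^{-1}$ and $Z_\star\circ H^{-1}$ both lie between $D^{-1}/K$ and $D^{-1}$. Mixing $Z_\star$ with the taper of the cluster partition gives an interior point, so the ellipsoid method applies as in Appendix A.

Let $P_0=Y^{\circ(2k+2)}\circ H^{-1}$, where the power is entrywise. Iterating the constraints gives
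$$(2K)^{-2k-2}H^{-1}\preceq P_0\preceq(2K)^{2k+2}H^{-1}.$$

*Step 3: deleting entries.* Define $\vartheta>0$ by $\vartheta^{-2k}=4s\Omega(2K)^{2k+2}$. Obtain $P$ from $P_0$ by deleting each entry $(i,j)$ with $|Y_{ij}|<\vartheta$. Since $\sum_jY_{ij}^2=(Y^2)_{ii}\le2s$, each row keeps at most
$$2s\vartheta^{-2}\le s\,(2K)^{O(1+(\log s)^2/k)}$$
entries.

We have $P_0-P=E\circ H^{-1}$, where $E$ is symmetric, is constant on pairs of clusters, and has absolute row sums at most $2s\vartheta^{2k}$. Schur multiplication by $E$ commutes with whitening the clusters. In the whitened coordinates, the row-sum bound for block matrices gives
$$\|E\circ H^{-1}\|_2\le2s\vartheta^{2k}\|H^{-1}\|_2.$$
Hence
$$\pm(P_0-P)\preceq2s\vartheta^{2k}\Omega\,H^{-1}\preceq\tfrac12P_0.$$
Thus $P\succ0$ and $\operatorname{cond}(H,P^{-1})\le3(2K)^{4k+4}$. Combining this with $\operatorname{cond}(F_\lambda,H)\le2\chi^3$ proves the theorem. $\square$

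## D Proof of Proposition 4

(a) Scale $D$ so that $D\preceq F_\lambda\preceq cD$, where $c=\operatorname{cond}(F_\lambda,D)$. Operator monotonicity of the logarithm gives
$$0\preceq\tfrac T2A-\log D\preceq(\log c)I.$$
Every off-diagonal entry of such a matrix is at most $\frac12\log c$. Some edge of the cycle joins two different blocks, and the corresponding entry is $T/2$. Hence $c\ge e^T$.

(b) Put $d=T^2$. Let the $\varphi_t$ be the $p$ cyclic shifts of the unit vector proportional to $\big(\binom d0,\dots,\binom dd,0,\dots,0\big)$. At a frequency $\omega\in(2\pi/p)\mathbb Z$, the matrix $F_\lambda$ has eigenvalue $e^{T\cos\omega}$, and $B_\lambda$ has eigenvalue $\mathbb E\,e^{T\cos(\omega-\vartheta)}$. Here $\vartheta$ ranges over the frequencies in $(-\pi,\pi]$, with probabilities
$$\frac{4^d\cos^{2d}(\vartheta/2)}{p\binom{2d}d}\le\frac{2T}p\,e^{-T^2\vartheta^2/4}.$$
Using $u-u^2/4\le2-u^2/8$ and comparing the sum with an integral,
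$$\mathbb E\,e^{T|\vartheta|}\le2Te^2\Big(\frac1p+\frac{\sqrt{2/\pi}}T\Big)\le27.$$
By Jensen's inequality, $\mathbb E\,e^{-T|\vartheta|}\ge1/27$. Since cosine is 1-Lipschitz, $F_\lambda/27\preceq B_\lambda\preceq27F_\lambda$. $\square$

## E Limitations

Our results concern a fixed Fisher matrix, and do not track its change during nonlinear training. The exponents in the sample bounds are large and have not been optimized. The semidefinite programs are far too large for current DNNs, and we report no experiments. Theorem 3 bounds the memory of the final preconditioner, not the memory used to construct it. It applies only to disjoint blocks, and its bounds are quasi-polynomial when $\chi$ grows.
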